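# Regularized EM with Resampling: A Sharp Lower Bound at Low Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for high-dimensional EM are often proved for a resampled algorithm, which penalizes every M-step and gives each iteration a fresh batch of data. Yi and Caramanis (2015) showed that at high signal-to-noise ratio (SNR) this costs only a logarithmic factor. They conjectured that the low-SNR phase transition known in low dimensions persists in high dimensions. We determine what their resampled algorithm can achieve at low SNR. For $s$-sparse Gaussian mixtures and mixed linear regression with SNR $\eta$, and dimension $p$ polynomially larger than the sample size $n$, its exact rate is $\min\{\eta,\eta^{-2}\sqrt{s\log p/n}\}$. The lower bound covers all symmetric convex penalties and all batch sizes, even when an oracle chooses them adaptively. The worst-case error is therefore $(s\log p/n)^{1/6}$, although the estimation problem has exponent $1/4$. Convexity is essential: hard thresholding with suitably decreasing batches attains the exponent $1/4$ from the same initialization. With equal batches, nonconvex penalties also fail in the Gaussian mixture.

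## 1 Introduction

In this paper, we find the limit of the resampled regularized EM algorithm of Yi and Caramanis (2015). Their guarantees for mixtures assume a large SNR. In low dimensions, mixed regression remains solvable at small SNR $\eta$, with error $\eta^{-1}\sqrt{p/n}$ until $\eta$ reaches $(p/n)^{1/4}$. Section 4.2 of their paper conjectures such a transition in high dimensions. One might hope that a sharper analysis or better tuning would carry their algorithm down to $\eta\asymp(s\log p/n)^{1/4}$. We prove that it stops at $\eta\asymp(s\log p/n)^{1/6}$.

The obstruction is accumulated bias. An EM step closes only an $\eta^2$ fraction of the remaining gap, so the output depends on the last $\eta^{-2}$ batches. Their sampling noise can average out, but their shrinkage adds up. The natural remedy is to penalize far below the noise level on most steps, and our main technical result rules this out. Every symmetric convex penalty, however weak, shrinks each signal coordinate by the noise level of the batch, unless it leaves that coordinate negligible relative to the norm of the iterate.

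The table lists the resulting errors, each capped at $\eta$.

| M-step | Batch sizes | Error |
|---|---|---|
| Best symmetric convex penalties | Best choice | $\asymp\eta^{-2}\sqrt{s\log p/n}$ |
| Any symmetric monotone penalties (Gaussian mixture) | Equal | $\gtrsim\eta^{-2}\sqrt{s\log p/n}$ |
| Hard thresholding | Decreasing within epochs | $\lesssim\eta^{-1}\sqrt{s\log p/n}\,\log n$ |
| Any estimator | Unrestricted | $\gtrsim\eta^{-1}\sqrt{s\log p/n}$ |

We assume $p\ge n^{C_0}$ for a large absolute constant, which we do not optimize. The algorithmic lower bounds concern the iterates themselves. They do not cover data reuse or post-processing, and they do not contradict the high-SNR results of Yi and Caramanis.

### Background and Related Work

Balakrishnan et al. (2017) developed the local analysis of EM. Wang et al. (2015) extended it to sparse models by truncation, and Yi and Caramanis (2015) by regularization. Zhang et al. (2020) treat more general regression mixtures with resampling, while Cai et al. (2019) and Wang et al. (2023) avoid resampling. These EM guarantees are all upper bounds at large SNR.

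At low SNR and without sparsity, Chen et al. (2014) identified the exponent $1/4$ for mixed regression. EM on the full sample attains it (Dwivedi et al., 2020; Wu and Zhou, 2021; Kwon et al., 2021). The sample-splitting analysis of Kwon et al. (2019) needs $n\gtrsim\eta^{-6}$, which Kwon et al. (2021) identify as an artifact of the proof. In our setting that power is necessary. The computational barriers for sparse mixtures (Fan et al., 2018) are a different phenomenon, since we are given a warm start.

The bias of a single convex estimator is well studied. Closest to our one-step bound are the noise barrier and large-signal bias of Bellec (2018), and the lower bounds for symmetric convex penalties of Celentano and Montanari (2022). Zhang et al. (2017) obtain polynomial gaps from badly conditioned designs. Our design is isotropic, and the gap comes from iteration. This requires a bound that is coordinatewise and one-sided, and that holds for the nonlinear responses of the E-step. Xiao (2010) observed that thresholding each stochastic gradient step promotes sparsity poorly. Dual averaging and related methods (Steinhardt et al., 2014) avoid this by storing a dense sum of gradients, which EM does not do.

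**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, $L=\log p$, and $\bar\Phi$ for the standard Gaussian upper tail. The true parameter $\beta^*$ has support $S$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. For a current iterate $\beta$ we always put
$$b=\|\beta\|,\qquad \bar b=\max\{b,1\},\qquad \nu=\min\{b,1\},\qquad h=\langle\beta,\beta^*\rangle .$$

Section 2 describes the algorithms and models. Section 3 gives three conditions and the main theorems, which Section 4 applies to the models. Section 5 proves the main theorems. The appendices verify the conditions.

## 2 Resampled EM Algorithms

### 2.1 Algorithms

Let $Q_m(\cdot|\beta)$ be the E-step surrogate computed from $m$ samples, and let $\mathcal M(\beta)$ maximize its expectation.

**Algorithm 1 (regularized EM with resampling).** Given $\beta^{(0)}$, for $t=1,\dots,T$:

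1. Choose a batch size $m_t\ge1$ and a penalty $\mathcal R_t$.
2. Compute $Q_{m_t}(\cdot|\beta^{(t-1)})$ from $m_t$ unused samples.
3. Let $\beta^{(t)}$ be any maximizer of $Q_{m_t}(\cdot|\beta^{(t-1)})-\mathcal R_t$.

A *schedule* is a rule for choosing $m_t$, $\mathcal R_t$ and $T$ with $\sum_t m_t\le n$. It may depend on $\beta^*$ and on all earlier batches. The algorithm analyzed by Yi and Caramanis for sparse models has $m_t=n/T$ and $\mathcal R_t=\lambda_t\|\cdot\|_1$.

For comparison we use a variant of the truncated gradient EM of Wang et al. (2015).

**Algorithm 2 (truncated EM with resampling).** Replace step 3 by
$$\beta^{(t)}=H_{\lambda_t}\big(\beta^{(t-1)}+\nabla Q_{m_t}(\beta^{(t-1)}|\beta^{(t-1)})\big),$$
where $H_\lambda$ sets to zero all entries of magnitude at most $\lambda$.

### 2.2 Example Models

We scale the known noise variance to one, so the SNR is $\eta=\|\beta^*\|$. The vector $\beta^*$ is $s$-sparse, and $Z$ is an unobserved uniform sign. Throughout,
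$$2\le s\le n,\qquad 1/n\le\eta\le\eta_0,\qquad p\ge n^{C_0},\tag{2.1}$$
where $\eta_0$ is a sufficiently small and $C_0$ a sufficiently large absolute constant. We omit terms of $Q_m(\beta'|\beta)$ that do not involve $\beta'$.

**Gaussian mixture model (GMM).** Here $Y=Z\beta^*+W$ with $W\sim N(0,I_p)$, and
$$Q_m(\beta'|\beta)=-\tfrac12\|\beta'-v\|^2,\qquad v=\frac1m\sum_{i=1}^m y_i\tanh\langle y_i,\beta\rangle,\qquad \mathcal M(\beta)=\mathbb E v .$$
In this model Algorithm 2 is Algorithm 1 with an $\ell_0$ penalty.

**Mixed linear regression (MLR).** Here $Y=Z\langle X,\beta^*\rangle+W$ with $X\sim N(0,I_p)$ and $W\sim N(0,1)$. With $\mathbf X$ the design matrix of the batch,
$$Q_m(\beta'|\beta)=-\frac1{2m}\|\tilde y-\mathbf X\beta'\|^2,\qquad \tilde y_i=y_i\tanh(y_i\langle x_i,\beta\rangle),\qquad \mathcal M(\beta)=\mathbb E[x_1\tilde y_1].$$

Both surrogates are unchanged by $y_i\mapsto-y_i$, so we take $Z=1$ when analyzing them.

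## 3 General Lower and Upper Bounds

### 3.1 Framework

**Definition 3.1.** A penalty $\mathcal R:\mathbb R^p\to\mathbb R$ is *admissible* if it is convex, is invariant under permutations and sign changes of the coordinates, and satisfies $\mathcal R(x)>\mathcal R(0)$ for $x\ne0$.

Examples include every positive multiple of an $\ell_q$ norm, ridge, the elastic net and SLOPE.

The first condition describes the population operator. Part (a) is global, because a schedule is free to leave the basin of attraction.

**Condition 1 (Slow Population Dynamics).** The map $\mathcal M$ is odd, and $\mathcal M(\beta)=A\beta+B\beta^*$ for scalars $A\ge0$ and $B$ depending on $\beta$. There are constants $c_1,b_1\le1$ and $C_1$ such that:

(a) For all $\beta$, we have $\bar bA\le1+\eta^2-c_1\nu^2$ and $\bar b|B|\le C_1|h|$.

(b) If $b\le b_1$, then
$$B=g_0h,\qquad A+B-1=g_1(h-\eta^2)-g_2(b^2-\eta^2)$$
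for some $g_0,g_1,g_2\in[0.9,3.1]$, depending on $\beta$, with $2g_2-g_1\ge0.7$.

The second condition drives the lower bound. The shrinkage in it does not depend on the strength of the penalty.

**Condition 2 (Forced Shrinkage).** Fix any $\beta$, any $m\le n$ and any admissible $\mathcal R$. With probability at least $1-p^{-c}$, every maximizer $\beta^+$ of $Q_m(\cdot|\beta)-\mathcal R$ satisfies
$$|\beta_j^+|\le\Big(|\mathcal M_j(\beta)|-c_2\nu\sqrt{L/m}\Big)_++p^{-1/5}\max\{1,\|\beta^+\|\}\qquad\text{for all }j\in S.$$

The last condition is used only for upper bounds.

**Condition 3 (Concentration).** The function $Q_m(\cdot|\beta)$ is quadratic with Hessian $-\Sigma_m\preceq0$. Its gradient at $\beta'$ is an average of $m$ i.i.d. vectors with mean $\mathcal M(\beta)-\beta'$. Moreover:

(a) If $\|\beta\|,\|\beta'\|\le2\eta$, each centered coordinate $\xi$ of these vectors satisfies $\mathbb Ee^{\theta\xi}\le e^{C_3\theta^2\eta^2}$ for $|\theta|\le c_3$.

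(b) With probability at least $1-p^{-3}$, all $x$ satisfy $(x^\top\Sigma_mx)^{1/2}\ge\|x\|-C_3\sqrt{L/m}\,\|x\|_1$.

### 3.2 Main Results

**Theorem 3.2 (Lower bound).** Assume (2.1) and Conditions 1 and 2. Let $\beta^*$ have $s$ nonzero entries of equal magnitude, and let $\|\beta_S^{(0)}\|_1\le(1-\omega)\|\beta^*\|_1$ for some $\omega\in(0,1]$. Run Algorithm 1 with any schedule of admissible penalties. With probability at least $1-p^{-c}$, for all $t\le T$,
$$\|\beta^{(t)}-\beta^*\|\ \ge\ \kappa^t\omega\eta+c\,\eta\sum_{k=1}^t\kappa^{t-k}\min\Big\{\eta^2,\sqrt{\frac{s\log p}{m_k}}\Big\},\qquad\kappa=1-C_4\eta^2 .\tag{3.1}$$
On the same event,
$$\min_{t\le T}\|\beta^{(t)}-\beta^*\|\ \ge\ c\min\Big\{\omega\eta,\ \frac1{\eta^2}\sqrt{\frac{s\log p}{n}}\Big\}.\tag{3.2}$$

The proof is in Section 5.1. The hypothesis on $\beta^{(0)}$ holds, for example, when it misses an $\omega$ fraction of the support and is otherwise exact. It also holds for $(1-\omega)\beta^*$, which has the correct support and direction.

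With equal batches of size $m\ge sL/\eta^4$, the right side of (3.1) is
$$\kappa^t\omega\eta+c\,\frac{1-\kappa^t}{1-\kappa}\sqrt s\,\Delta_m,\qquad\Delta_m=\eta\sqrt{L/m}.$$
These have the form of the optimization and statistical terms in the main upper bound of Yi and Caramanis, but now appear in a lower bound. For fixed $\eta$ and $\omega$, minimizing over $T=n/m$ also shows that equal batches must lose a factor $\sqrt{\log(n/sL)}$.

**Theorem 3.3 (Upper bounds).** Assume (2.1) and Conditions 1 and 3. There is a constant $\omega_0\le1/8$, and there are schedules depending only on $(n,p,s,\eta)$, such that each statement below holds with probability at least $1-1/p$ for every $s$-sparse $\beta^*$ of norm $\eta$.

(i) If $\|\beta^{(0)}-\beta^*\|\le\eta/4$, Algorithm 1 with $\ell_1$ penalties gives
$$\|\beta^{(T)}-\beta^*\|\le C\min\big\{\eta,\ \eta^{-2}\sqrt{s\log p/n}\big\}.$$

(ii) If $\|\beta^{(0)}-\beta^*\|\le\omega_0\eta$, Algorithm 2 gives
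$$\|\beta^{(T)}-\beta^*\|\le C\min\big\{\eta,\ \eta^{-1}\sqrt{s\log p/n}\,\log n\big\}.$$

The proof is in Section 5.2. The schedule in (ii) runs in epochs, and the $k$-th batch of an epoch has size proportional to $1/k$. The large first batch lets missing coordinates enter. They then grow fast enough to stay above the rising noise level, and hard thresholding does not shrink them.

## 4 Applications to Example Models

Consider all pairs $(\beta^*,\beta^{(0)})$ with $\beta^*$ $s$-sparse, $\|\beta^*\|=\eta$ and $\|\beta^{(0)}-\beta^*\|\le\omega_0\eta$. The *error* of a method is the smallest accuracy that it achieves with probability at least $3/4$ on every such pair.

### 4.1 Gaussian Mixture Model

**Lemma 4.1.** Under (2.1), the GMM satisfies Conditions 1–3.

This is proved in Appendices A.1 and A.2.

**Corollary 4.2 (Rates in the GMM).** Under (2.1):

(i) The best error of Algorithm 1 with admissible penalties is of order $\min\{\eta,\eta^{-2}\sqrt{sL/n}\}$.

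(ii) Algorithm 2 achieves error $\lesssim\min\{\eta,\eta^{-1}\sqrt{sL/n}\,\log n\}$.

(iii) Every estimator based on the data and $\beta^{(0)}$ has error $\gtrsim\min\{\eta,\eta^{-1}\sqrt{sL/n}\}$.

*Proof.* Parts (i) and (ii) follow from Theorem 3.3 and from Theorem 3.2 with $\beta^{(0)}=(1-\omega_0)\beta^*$.

Part (iii) is a standard Fano argument. Let $\epsilon\le\omega_0\eta$ and $\beta^{(0)}=\sqrt{\eta^2-\epsilon^2}\,e_1$. The sparse Varshamov–Gilbert bound gives $e^{csL}$ unit vectors $w\perp e_1$ that are $(s-1)$-sparse and $1/2$-separated. Consider the parameters $\beta^{(0)}+\epsilon w$.

Differentiating the log-likelihood gives $\nabla_\beta\mathrm{KL}(P_{\beta^*}\|P_\beta)=\beta-\mathcal M(\beta)$. By Lemma 5.2 below, the pairwise divergences are therefore at most $C\eta^2\epsilon^2$ per sample. Fano's inequality applies with $\epsilon=c\min\{\eta,\eta^{-1}\sqrt{sL/n}\}$. ∎

Thus a small constant relative error takes $n\asymp sL/\eta^6$ samples with convex penalties, and $n\asymp sL/\eta^4$, up to logarithms, with truncation. For $n\ge CsL$, maximizing over $\eta$ gives the exponents $1/6$ and $1/4$.

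The unequal batches in (ii) are needed. The next result covers hard thresholding, keeping a fixed number of entries, SCAD and MCP.

**Proposition 4.3 (Equal batches).** In the GMM under (2.1), run Algorithm 1 with a fixed batch size $m$. Let each $\mathcal R_t:\mathbb R^p\to[0,\infty]$ vanish at $0$, be invariant under permutations and sign changes, and be nondecreasing in every $|\beta_j|$. Assume the maximizers exist. With probability at least $1-p^{-c}$, every $j\in S$ with $\beta_j^{(0)}=0$ and $|\beta_j^*|\le c_5\eta^{-2}\sqrt{L/n}$ satisfies
$$|\beta_j^{(t)}|\le\big(\tfrac12|\beta_j^*|+p^{-1/4}\big)\max\{1,\|\beta^{(t)}\|\}\qquad\text{for all }t\le T .$$

The proof is in Appendix A.3. To apply it, give $\beta^*$ exactly $\lfloor s/2\rfloor$ entries of size $c\min\{\eta/\sqrt s,\eta^{-2}\sqrt{L/n}\}$, and one further entry that brings its norm to $\eta$. Start from $\beta^*$ with the small entries deleted. Every iterate then has error $\gtrsim\min\{\eta,\eta^{-2}\sqrt{sL/n}\}$.

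### 4.2 Mixed Linear Regression

Here the M-step is a penalized regression with far fewer samples than variables. Condition 2 must hold even when the penalty is so weak that the M-step nearly interpolates.

**Lemma 4.4.** Under (2.1), MLR satisfies Conditions 1–3.

This is proved in Appendix B.

**Corollary 4.5 (Rates in MLR).** All three statements of Corollary 4.2 hold for MLR.

*Proof.* The earlier proof uses only Conditions 1–3 and the identity for $\nabla_\beta\mathrm{KL}$, which also holds here. ∎

So, given a warm start, sparse MLR has the transition conjectured by Yi and Caramanis at $\eta\asymp(sL/n)^{1/4}$, up to a logarithm. Their resampled algorithm has its own transition at $\eta\asymp(sL/n)^{1/6}$.

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 3.2

We track the $\ell_1$ mass missing from the support. Define
$$\ell(\beta)=\frac{\|\beta_S\|_1}{\sqrt s\,\bar b},\qquad d(\beta)=\eta-\ell(\beta).$$
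Then $\|\beta-\beta^*\|\ge d(\beta)$. For $b\le1$ this follows from Cauchy–Schwarz and $\|\beta^*\|_1=\eta\sqrt s$. For $b>1$ the left side is at least $1-\eta\ge\eta$.

**Lemma 5.1.** If $d(\beta)\ge0$ and $\beta^+$ satisfies the inequality in Condition 2, then
$$d(\beta^+)\ge(1-C_4\eta^2)\,d(\beta)+c\,\eta\min\{\eta^2,\sqrt{sL/m}\}.\tag{5.1}$$

*Proof.* Write $\ell=\ell(\beta)$, $d=d(\beta)$, $M=\mathcal M(\beta)$, $\ell_M=\|M_S\|_1/\sqrt s$ and $\tau=c_2\nu\sqrt{L/m}$. Summing Condition 2 over $S$ gives
$$d(\beta^+)\ge(\eta-\ell_M)+\frac1{\sqrt s}\sum_{j\in S}\min\{|M_j|,\tau\}-\sqrt s\,p^{-1/5}.\tag{5.2}$$
The last term of (5.1) is at least $cn^{-3}$, so by (2.1) it absorbs $\sqrt s\,p^{-1/5}$. It remains to bound the first two terms of (5.2).

Since the entries of $\beta^*$ have equal magnitude on $S$, we have $|h|\le\eta\ell\bar b$. Condition 1(a) gives
$$\ell_M\le\bar bA\ell+|B|\eta\le\ell\,\big(1+(1+C_1)\eta^2-c_1\nu^2\big).\tag{5.3}$$
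Let $K_0=\sqrt{(C_1+2)/c_1}$, and take $\eta_0\le b_1/K_0$.

*Case 1: $\ell\le\eta/2$.* Here $d\ge\eta/2\ge\ell$, so (5.3) gives
$$\eta-\ell_M\ge d-(1+C_1)\eta^2d\ge\big(1-(2+C_1)\eta^2\big)d+\eta^3/2 .$$

*Case 2: $\ell>\eta/2$ and $b\ge K_0\eta$.* Now (5.3) gives $\ell_M\le(1-\eta^2)\ell$, so $\eta-\ell_M\ge d+\eta^3/2$.

*Case 3: $\ell>\eta/2$ and $b<K_0\eta$.* As $\mathcal M$ is odd, we may assume $h\ge0$. We have $h\le\eta\ell\le\eta^2$ and $b\ge\ell$. Condition 1(b) gives
$$0\le B\le3.1\eta^2,\qquad A+B-1\le3.1(\eta^2-\ell^2)\le6.2\,\eta d .$$
Hence $\ell_M\le A\ell+B\eta=(A+B)\ell+Bd\le\ell+10\eta^2d$, that is,
$$\eta-\ell_M\ge(1-10\eta^2)d .$$

If $\ell_M\le\eta/4$, then $\eta-\ell_M\ge d+\eta/4$ and we are done. Otherwise, the entries of $M_S$ of magnitude at least $\eta/(8\sqrt s)$ carry $\ell_1$ mass at least $\eta\sqrt s/8$. Since $\|M\|\le2K_0\eta$, Cauchy–Schwarz shows that there are at least $s/(16K_0)^2$ such entries. Also $\nu\ge\eta/2$. The middle term of (5.2) is therefore at least $c\,\eta\min\{1,\sqrt{sL/m}\}$. ∎

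*Proof of Theorem 3.2.* Given the past, the iterate, batch size and penalty are fixed, and the next batch is fresh. There are at most $n$ steps, so the inequality in Condition 2 holds at all of them with probability at least $1-np^{-c}\ge1-p^{-c/2}$. Since $d(\beta^{(0)})\ge\omega\eta$, induction with Lemma 5.1 gives (3.1).

For (3.2), let $N=\lfloor1/(2C_4\eta^2)\rfloor$, so that $N\asymp\eta^{-2}$ and $\kappa^N\ge1/2$. If $t\le N$, the first term of (3.1) is at least $\omega\eta/2$. If $t>N$, at least half of the last $N$ batches have size at most $2n/N$. The second term is then at least
$$c\,\eta N\min\Big\{\eta^2,\sqrt{\frac{sLN}{2n}}\Big\}\gtrsim\min\Big\{\eta,\ \eta^{-2}\sqrt{\frac{sL}n}\Big\}.\qquad∎$$

### 5.2 Proof of Theorem 3.3

**Lemma 5.2.** Assume Condition 1. If $\Theta=\beta-\beta^*$ has $\|\Theta\|\le\eta/4$, then
$$\|\mathcal M(\beta)-\beta\|\le C\eta^2\|\Theta\|,\qquad\|\mathcal M(\beta)-\beta^*\|\le(1-\eta^2/4)\|\Theta\| .$$

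*Proof.* Let $x=\langle\beta,\Theta\rangle$. Condition 1(b) gives
$$\mathcal M(\beta)-\beta=(A+B-1)\beta-B\Theta,\qquad A+B-1=-(2g_2-g_1)x+(g_2-g_1)\|\Theta\|^2,$$
with $0.675\eta^2\le B\le4\eta^2$. The first claim follows. Maximizing a quadratic in $x$ gives
$$\langle\mathcal M(\beta)-\beta,\Theta\rangle\le\frac{(g_2-g_1)^2}{4(2g_2-g_1)}\|\Theta\|^4-B\|\Theta\|^2\le-\tfrac12\eta^2\|\Theta\|^2 .$$
Hence $\|\mathcal M(\beta)-\beta^*\|^2\le(1-\eta^2+C\eta^4)\|\Theta\|^2$, which implies the second claim. ∎

**Proof of part (i).** We follow the basic-inequality argument of Yi and Caramanis, but cannot afford to lose a constant in the contraction factor.

Let $\|\beta-\beta^*\|\le\eta/4$, $m\ge L/\eta^2$ and $\lambda=C\eta\sqrt{L/m}$, and suppose $2\lambda\sqrt s\le\eta/4$. By Condition 3 and a Chernoff bound, with probability at least $1-2p^{-3}$,
$$\|\nabla Q_m(\beta^*|\beta)-\mathcal M(\beta)+\beta^*\|_\infty\le\frac\lambda2,\qquad(x^\top\Sigma_mx)^{1/2}\ge\|x\|-\frac\lambda{4\eta}\|x\|_1\ \text{ for all }x.\tag{5.4}$$
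Put $\Theta=\beta^+-\beta^*$ and $D=\|\mathcal M(\beta)-\beta^*\|+2\lambda\sqrt s\le\eta/2$. First-order optimality gives
$$\langle\nabla Q_m(\beta^*|\beta)-\Sigma_m\Theta,\Theta\rangle\ge\lambda(\|\beta^+\|_1-\|\beta^*\|_1)\ge\lambda(\|\Theta\|_1-2\sqrt s\|\Theta\|),$$
and therefore
$$\Theta^\top\Sigma_m\Theta\le D\|\Theta\|-\tfrac\lambda2\|\Theta\|_1.\tag{5.5}$$
The left side is nonnegative, so $\lambda\|\Theta\|_1\le\eta\|\Theta\|$. Then (5.4) and (5.5) give $\frac9{16}\|\Theta\|^2\le D\|\Theta\|$, so $\|\Theta\|\le\eta$. Squaring the second bound in (5.4) now yields $\Theta^\top\Sigma_m\Theta\ge\|\Theta\|^2-\frac\lambda2\|\Theta\|_1$. With (5.5), this gives $\|\Theta\|\le D$.

Let $\epsilon_t=(1-\eta^2/8)^t\eta/4$ and $m_t=\lceil CsL/(\eta\epsilon_t)^2\rceil$, with $C$ so large that $2\lambda_t\sqrt s\le\eta^2\epsilon_t/8$. By Lemma 5.2 and induction, $\|\beta^{(t)}-\beta^*\|\le\epsilon_t$. The first $t$ steps use at most $CsL/(\eta^4\epsilon_t^2)$ samples. Taking $T\ge0$ as large as the budget allows gives $\epsilon_T\le C\eta^{-2}\sqrt{sL/n}$. ∎

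**Proof of part (ii).** Set
$$K=\lceil3/\eta^2\rceil,\qquad\bar m=cn/\log^2n,\qquad\Delta=C\eta\sqrt{L/\bar m}.$$
Then $\sqrt sK\Delta\asymp\eta^{-1}\sqrt{sL/n}\,\log n$. If $\sqrt sK\Delta\ge\omega_0\eta$, take $T=0$.

Otherwise $\bar m\ge\max\{K,L/\eta^2\}$. Run $\lceil\log_2n\rceil$ epochs of $K$ steps each. Step $k$ of an epoch uses $\lceil\bar m/k\rceil$ samples and threshold $2k\Delta$. An epoch uses at most $2\bar m(1+\log K)$ samples, so the budget is respected.

*Noise.* Let $A_t,B_t$ be the coefficients of Condition 1 at $\beta^{(t-1)}$. The vector thresholded at time $t$ is $A_t\beta^{(t-1)}+B_t\beta^*+\xi^{(t)}$, where $\xi^{(t)}$ is a martingale difference. For the next estimate, replace $\xi^{(t)}$ by zero if $\|\beta^{(t-1)}\|>2\eta$. The induction below shows that this does not occur on the good event.

Apply Condition 3(a) and a Chernoff bound with parameter $c_3\sqrt{L\bar m}/(\eta k)$. With probability at least $1-1/p$, for every $j$ and $k$, every sum of $\xi_j^{(t)}$ over consecutive steps of one epoch ending at step $k$ has magnitude at most $k\Delta$. We work on this event.

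*Induction.* Define
$$\rho_0=1,\qquad\rho_t=A_t\rho_{t-1}+B_t,\qquad u^{(t)}=\beta^{(t)}-\rho_t\beta^*,\qquad\Pi_t=A_1\cdots A_t,$$
and let $E_t=\eta|\rho_t-1|+\|u^{(t)}\|$, which bounds the error. Assuming $E_{t'}\le\eta/100$ for all $t'<t$, we prove
$$E_t\le C\big(2^{-t/K}\|u^{(0)}\|+\sqrt sK\Delta\big).\tag{5.6}$$
For small $\omega_0$ this closes the induction, and at $t=T$ it proves the claim.

By Condition 1(b), both $1-A_l$ and $B_l$ lie in $[\eta^2/2,4\eta^2]$ for $l\le t$. So a full epoch multiplies $\Pi$ by a factor in $[c,1/4]$, and $1/2\le\rho_l\le2$.

Say that coordinate $j$ is *cut* when thresholding sets it to zero. If it is not cut at any time in $(t',t]$, then
$$u_j^{(t)}=\frac{\Pi_t}{\Pi_{t'}}u_j^{(t')}+\sum_{t'<l\le t}\frac{\Pi_t}{\Pi_l}\xi_j^{(l)}.\tag{5.7}$$
The weights increase to $1$, so the last sum is a convex combination of unweighted tail sums. Its magnitude is at most $k\Delta$ if it lies in one epoch and ends at step $k$. Splitting by epochs bounds it by $3K\Delta$ in general.

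*Coordinates outside $S$.* Once such a coordinate is zero, it stays zero. Suppose it is nonzero at time $t$, which is step $k$ of an epoch started from $\beta^{(t_0)}$. Then
$$2k\Delta<|u_j^{(t)}|\le(\Pi_t/\Pi_{t_0})|u_j^{(t_0)}|+k\Delta ,$$
so $|u_j^{(t)}|\le2(\Pi_t/\Pi_{t_0})|u_j^{(t_0)}|$. The coordinate therefore halves in each epoch, and $|u_j^{(t)}|\le4\cdot2^{-t/K}|u_j^{(0)}|$.

*Coordinates in $S$.* By symmetry let $\beta_j^*>0$. We claim that a cut at time $t'\le t$ implies
$$\beta_j^*\le C\big(\Pi_{t'}|u_j^{(0)}|+K\Delta\big).\tag{5.8}$$
We may assume $\beta_j^*>CK\Delta$ with $C$ large. Let the epoch containing $t'$ start from $\beta^{(t_0)}$. If $\beta_j^{(t_0)}\ge0$, then by induction on $k$ the value thresholded at step $k$ is at least $ck\eta^2\beta_j^*-k\Delta>2k\Delta$, and there is no cut. Hence $\beta_j^{(t_0)}<0$.

A nonnegative coordinate stays nonnegative, because the noise is smaller than the threshold. So there was no cut up to time $t_0$, and (5.7) gives
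$$\rho_{t_0}\beta_j^*\le|u_j^{(t_0)}|\le\Pi_{t_0}|u_j^{(0)}|+3K\Delta .$$
Since $\Pi_{t_0}\le C\Pi_{t'}$, this proves (5.8).

At a cut, $u_j^{(t')}=-\rho_{t'}\beta_j^*$. Applying (5.7) from the last cut, or from time $0$ if there is none, gives $|u_j^{(t)}|\le C(\Pi_t|u_j^{(0)}|+K\Delta)$. Thus $\|u^{(t)}\|$ obeys the bound in (5.6).

*The scalar $\rho_t$.* By Condition 1(b),
$$A_t+B_t-1=-g\eta^2(\rho_{t-1}-1)+O(\eta\|u^{(t-1)}\|),\qquad g=(\rho_{t-1}+1)g_2-g_1\in[0,7].$$
Since $\rho_t-1=A_t(\rho_{t-1}-1)+(A_t+B_t-1)$, we get
$$\eta|\rho_t-1|\le(1-\eta^2/2)\,\eta|\rho_{t-1}-1|+C\eta^2\|u^{(t-1)}\| .$$
Unrolling this and using $2^{-1/K}\ge1-\eta^2/4$ proves (5.6). ∎

## Appendix A: Proofs for the Gaussian Mixture Model

In the appendices, "with high probability" means with probability at least $1-p^{-c}$. By (2.1), this survives a union bound over $j\in S$ and $t\le T$. If $\beta=0$ then $\beta^+=0$ in both models, so we assume $\beta\ne0$ when analyzing an M-step.

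### A.1 Conditions 1 and 3

Let $U\sim N(h,b^2)$. Gaussian integration by parts gives $\mathcal M(\beta)=A\beta+B\beta^*$ with
$$A=\mathbb E\operatorname{sech}^2U,\qquad B=\mathbb E\tanh U .$$
Since $\int\operatorname{sech}^2=2$, we have $A\le\min\{1,0.8/b\}$ for every value of $h$. As $\partial_hB=A$ and $B=0$ at $h=0$, it follows that $\bar b|B|\le|h|$. For $b\le1$, we also have $1-A\ge\mathbb P(|U|\ge b)\tanh^2b\ge cb^2$. This proves Condition 1(a), and more precisely
$$\bar bA\le1-c_1\nu^2,\qquad|B|\le\eta\nu.\tag{A.1}$$

For Condition 1(b), regard $A$ and $B$ as functions of $(h,b^2)$ on the convex set $\{h^2\le\eta^2b^2,\ b^2\le b_1^2\}$. We have $\partial_h\mathbb Ef(U)=\mathbb Ef'(U)$ and $\partial_{b^2}\mathbb Ef(U)=\frac12\mathbb Ef''(U)$. As $(\eta,b)\to0$, it follows that $\nabla A\to(0,-1)$ and $\nabla B\to(1,0)$.

Self-consistency, $\mathcal M(\beta^*)=\beta^*$, holds in both models (Yi and Caramanis, 2015, Section 4). It gives $A+B=1$ at $(\eta^2,\eta^2)$. For small $b_1$ and $\eta_0$, the mean value theorem now gives Condition 1(b), with each of $g_0,g_1,g_2$ within $0.1$ of $1$.

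Condition 3(b) holds because $\Sigma_m=I$. Condition 3(a) follows from Lemma C.2 applied to $Y_j\tanh\langle Y,\beta\rangle$.

### A.2 Condition 2

**Lemma A.1.** Let $\varrho$ be the $\lceil\sqrt p\rceil$-th largest of the $|v_k|$, and let $\tau=\frac1{16}\nu\sqrt{L/m}$. With high probability, for all $j\in S$:

- if $m\le L/100$, then $|v_j|<\varrho$;
- if $m>L/100$, then $|v_j-\mathcal M_j(\beta)|\le\tau\le\varrho/2$.

*Proof.* Put $w_i=\tanh\langle y_i,\beta\rangle$, $\hat\nu=\|w\|/m$ and $f=\beta/b$. Given all $\langle y_i,f\rangle$, the vector $v$ is distributed as
$$v_0+\hat\nu\,(G-\langle G,f\rangle f),$$
with $v_0$ fixed and $G\sim N(0,I_p)$.

The events $|v_{0,k}+\hat\nu G_k|\ge0.6\hat\nu\sqrt L$ are independent, and each has probability at least $\bar\Phi(0.6\sqrt L)\ge p^{-1/5}$. With high probability at least $p^{4/5}/2$ of them occur, and $|\langle G,f\rangle|\le\sqrt L$. At most $100$ indices have $|f_k|>0.1$. Hence $\varrho\ge\hat\nu\sqrt L/2$.

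Suppose $m\le L/100$. With high probability the column $(y_{ij})_{i\le m}$ has norm at most $2\sqrt m+\sqrt L/4<\sqrt L/2$. Cauchy–Schwarz gives $|v_j|<\varrho$.

Suppose $m>L/100$. Each $|w_i|$ is at least $\tanh b\ge\nu/2$ with probability at least $0.3$. By Hoeffding's inequality, $\|w\|\ge\nu\sqrt m/4$ with high probability, so $\varrho\ge2\tau$. The variables $w_iy_{ij}$ have sub-exponential norm at most $C\nu$. Bernstein's inequality bounds the probability that $|v_j-\mathcal M_j(\beta)|>\tau$ by $2\exp(-c\min\{L,\sqrt{Lm}\})\le p^{-c}$. ∎

Now let $\mathcal R$ be admissible, so that $\zeta=v-\beta^+\in\partial\mathcal R(\beta^+)$. By Lemma C.1, $|v_k|=|\beta_k^+|+|\zeta_k|$ for all $k$.

Put $\iota=p^{-1/4}\|\beta^+\|$. Among the indices with $|v_k|\ge\varrho$, at least one has $|\beta_k^+|\le\iota$, and hence $|\zeta_k|\ge\varrho-\iota$. If $|\beta_j^+|>\iota$, Lemma C.1 gives $|\zeta_j|\ge\varrho-\iota$ as well. In either case,
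$$|\beta_j^+|\le(|v_j|-\varrho)_++\iota .$$
By Lemma A.1, the right side is at most $(|\mathcal M_j(\beta)|-\tau)_++\iota$ for $j\in S$. This proves Condition 2 and completes Lemma 4.1. ∎

### A.3 Proof of Proposition 4.3

Every maximizer satisfies $|\beta_j^+|\le|v_j|$, since otherwise replacing $\beta_j^+$ by $v_j$ strictly improves the objective. Also, $|v_j|<|v_k|$ implies $|\beta_j^+|\le|\beta_k^+|$. Otherwise, exchanging the two magnitudes and matching the signs of $v$ strictly improves it.

Work on the event that Lemma A.1 holds at every step, and put $a=|\beta_j^*|$.

*Small batches: $32\eta a\le\sqrt{L/m}$.* Suppose $|\beta_j|\le p^{-1/4}b$, as is true initially. By (A.1),
$$|\mathcal M_j(\beta)|\le\nu(p^{-1/4}+\eta a)<\tau ,$$
so $|v_j|<\varrho$. At least $\sqrt p$ entries of $\beta^+$ then have magnitude at least $|\beta_j^+|$. Thus $|\beta_j^+|\le p^{-1/4}\|\beta^+\|$, and the claim follows by induction.

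*Large batches: $32\eta a>\sqrt{L/m}$.* Now $m>L/100$, $\tau\le2\nu\eta a$ and $T\le n/m\le(32c_5/\eta)^2$. Let $x_t=|\beta_j^{(t)}|/\max\{1,\|\beta^{(t)}\|\}$. By (A.1),
$$x_t\le|v_j|\le(1-c_1\nu^2)x_{t-1}+3\nu\eta a .$$
Since $(1-c_1\nu^2)^2+c_1\nu^2\le1$, Cauchy–Schwarz gives $x_t^2\le x_{t-1}^2+9\eta^2a^2/c_1$. Hence $x_t\le a/2$ for all $t\le T$, provided $c_5$ is small. ∎

## Appendix B: Proofs for Mixed Linear Regression

### B.1 Conditions 1 and 3

Let $U=\langle X,\beta\rangle$ and $\psi(x)=\tanh x+x\operatorname{sech}^2x$. Gaussian integration by parts gives
$$A=\mathbb E[Y^2\operatorname{sech}^2(YU)],\qquad B=\mathbb E\psi(YU).$$
Given $Y$, the variable $U$ is Gaussian with mean $hY/(1+\eta^2)$ and variance at least $b^2/(1+\eta^2)$.

The function $\psi$ is odd, and $\psi'$ is bounded and integrable. Hence
$$|\mathbb E[\psi(YU)\mid Y]|\le C|h|Y^2\min\{1,1/(b|Y|)\},$$
which gives $\bar b|B|\le C|h|$. Bounding the conditional density of $U$ gives $bA\le\frac2\pi(1+\eta^2)\le0.8$. For $b\le1$,
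$$1+\eta^2-A=\mathbb E[Y^2\tanh^2(YU)]\ge\mathbb P(|Y|\ge2,\ |U|\ge b/2)\tanh^2b\ge cb^2 .$$
This proves Condition 1(a).

Gaussian interpolation gives $\partial_h\mathbb Ef(Y,U)=\mathbb E\,\partial_Y\partial_Uf$ and $\partial_{b^2}\mathbb Ef(Y,U)=\frac12\mathbb E\,\partial_U^2f$. As $(\eta,b)\to0$, we obtain $\nabla A\to(0,-3)$ and $\nabla B\to(2,0)$. The argument of Appendix A.1 then gives Condition 1(b), with $(g_0,g_1,g_2)$ within $0.1$ of $(2,2,3)$ in each coordinate.

We have $|\tilde y_i|\le\min\{|y_i|,\,y_i^2|\langle x_i,\beta\rangle|\}$, and therefore
$$\mathbb E\tilde y_i^8\le C\nu^8,\qquad\|\mathcal M(\beta)\|\le C\nu.\tag{B.1}$$
The same bound lets us apply Lemma C.2 to $x_{ij}(\tilde y_i-\langle x_i,\beta'\rangle)$, which gives Condition 3(a). Condition 3(b) is Lemma C.3(a) for the unit $\ell_1$ ball.

### B.2 Condition 2

Fix $j\in S$, and write $\mathbf X_k$ for the columns of $\mathbf X$. After changing the sign of coordinate $j$ if necessary, $\mu=\mathcal M_j(\beta)\ge0$. Set
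$$u=c_2\sqrt L,\qquad\tau=\nu u/\sqrt m,\qquad z=(\mu-\tau)_++\nu p^{-1/5}.$$
The small constant $c_2$ is chosen last, and the constants $C$ below do not depend on it. By (2.1), $|z-\mu|\le\tau$. It suffices to show that $|\beta_j^+|\le z$ with high probability.

**Step 1: reduction to two subgradients.** We separate the roles of coordinate $j$ in the loss and in the penalty:
$$\phi(x,x')=\min_{\gamma\in\mathbb R^{p-1}}\ \frac1{2m}\|\tilde y-x\mathbf X_j-\mathbf X_{-j}\gamma\|^2+\mathcal R(x',\gamma).$$
The minimum is attained, because a finite convex function with a unique minimizer is coercive. The function $\phi$ is jointly convex and even in $x'$. For every M-step output, $\beta_j^+$ minimizes $x\mapsto\phi(x,|x|)$.

Take $z'\in\{z,z/4\}$, and let $\gamma$ attain $\phi(z,z')$. Put
$$q=\tilde y-z\mathbf X_j,\qquad r=q-\mathbf X_{-j}\gamma .$$
The residual $r$ is unique by strict convexity of the squared norm. By optimality, some $\zeta\in\partial\mathcal R(z',\gamma)$ has $\zeta_k=\mathbf X_k^\top r/m$ for all $k\ne j$. Consequently $(-\mathbf X_j^\top r/m,\ \zeta_j)\in\partial\phi(z,z')$.

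We will show that, with high probability and for both values of $z'$,
$$\zeta_j>0\qquad\text{and}\qquad|\mathbf X_j^\top r|/m\le\zeta_j/3.\tag{B.2}$$
To see that this suffices, let $x>z$. The case $z'=z$ gives $\phi(x,x)>\phi(z,z)$, so $\beta_j^+\ne x$. The case $z'=z/4$ gives
$$\phi(-x,x)-\phi(z,z/4)\ge\zeta_j\big(x-z/4-(x+z)/3\big)>0 .$$
The open segment between these two points contains a point $(0,x')$. Convexity and evenness give $\phi(0,0)\le\phi(0,x')<\phi(-x,x)$, so $\beta_j^+\ne-x$.

**Step 2: the penalty is steep relative to the residual.** We use a counting form of the quotient property of Gaussian matrices (see Wojtaszczyk, 2010). Since $\bar\Phi(\sqrt L/2)\ge p^{-1/7}$, Lemma C.3(b) shows that with high probability, for every $w\in\mathbb R^m$, at least $\sqrt p$ indices $k\ne j$ satisfy
$$\mathbf X_k^\top w\ge\tfrac12\sqrt L\,\|w\|.\tag{B.3}$$
By (B.1) and Markov's inequality, also $\|q\|\le\nu p^{1/5}$ with high probability.

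Suppose $r\ne0$. Lemma C.1 gives $\gamma_k\mathbf X_k^\top r\ge0$, so
$$\sum_{k\ne j}|\gamma_k|\,|\mathbf X_k^\top r|=\langle q-r,r\rangle\le\|q\|\,\|r\| .$$
Some index satisfying (B.3) for $w=r$ therefore has $|\gamma_k|\le\|q\|/\sqrt p<z'$. Lemma C.1 gives
$$m\zeta_j\ge m|\zeta_k|\ge\tfrac12\sqrt L\,\|r\|>0 .$$
If $r=0$, then $\zeta_k=0$ for $k\ne j$, and $\zeta_jz'\ge\mathcal R(z',\gamma)-\mathcal R(0)>0$.

So (B.2) follows, for small enough $c_2$, once we prove that with high probability
$$|\mathbf X_j^\top r|\le Cu\,\|r\|.\tag{B.4}$$

**Step 3: rotation.** Let $C_6$ be a large constant. If $m\le C_6u^2$, then $\|\mathbf X_j\|\le\sqrt m+u\le Cu$ with high probability, and (B.4) holds. Assume from now on that $m>C_6u^2$.

Choose orthonormal vectors $f_1=e_j,f_2,f_3$ whose span contains $\beta$ and $\beta^*$. Define
$$V_i=\mathbf Xf_i,\qquad\varepsilon=\tilde y-\mathbf X\mathcal M(\beta),\qquad\varepsilon'=\varepsilon+(\mu-z)\mathbf X_j,\qquad\mathcal L=\operatorname{span}(V_2,V_3,\varepsilon').$$
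Since $\mathcal M(\beta)$ lies in the span of the $f_i$, we have $q\in\mathcal L$.

Condition on $V_1,V_2,V_3$ and the regression noise. This fixes $q$, $\mathbf X_j=V_1$ and $\mathcal L$. The matrix $\Xi=\mathbf X-\sum_iV_if_i^\top$ is independent of these variables and has i.i.d. centered Gaussian rows.

Let $O$ be an orthogonal map of $\mathbb R^m$ that fixes $\mathcal L$ pointwise. Replacing $\Xi$ by $O\Xi$ preserves its law and turns $(\mathbf X_{-j},q)$ into $(O\mathbf X_{-j},Oq)$. It therefore turns $r$ into $Or$. Hence $P_{\mathcal L^\perp}r$ is rotationally invariant in a space of dimension at least $m-3$. Except with probability $2e^{-u^2/2}$,
$$|\mathbf X_j^\top r|\le\Big(\|P_{\mathcal L}\mathbf X_j\|+\frac{u\|\mathbf X_j\|}{\sqrt{m-3}}\Big)\|r\|.\tag{B.5}$$

**Step 4: the projection onto $\mathcal L$.** With high probability, for all distinct $i,i'\in\{1,2,3\}$:

1. $\sqrt m/2\le\|V_i\|\le2\sqrt m$ and $|\langle V_i,V_{i'}\rangle|\le2u\sqrt m$;
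2. $c\nu\sqrt m\le\|\varepsilon\|\le p\nu\sqrt m$;
3. $|\langle V_i,\varepsilon\rangle|\le Cu\|\varepsilon\|$.

Item 1 is standard Gaussian concentration. The upper bound in item 2 follows from (B.1) and Markov's inequality.

For the lower bound in item 2, consider one sample $(x,y)$ and put $U=\langle x,\beta\rangle$. With constant probability, $|U|\ge b$ and $|\langle x,\beta^*\rangle|\le1$. Given such an $x$, the events $|y|\le1$ and $|y|\ge2$ both have constant probability. They give $|\tilde y_1|\le\tanh|U|$ and $|\tilde y_1|\ge2\tanh|U|$, respectively. On one of them, $|\varepsilon_1|\ge\frac12\tanh b\ge\nu/3$. Hoeffding's inequality completes item 2.

For item 3, let $(g,\varepsilon_1)$ be the first coordinates of $(V_i,\varepsilon)$. Then $g\sim N(0,1)$, and $\mathbb E[g\varepsilon_1]=0$ by the definition of $\mathcal M$. For $|\theta|\le1/\nu$, put $D=\theta g\varepsilon_1-2\theta^2\varepsilon_1^2$. We have $D\le g^2/8$ and $\mathbb ED\le0$, and (B.1) gives $\mathbb ED^4\le C(\theta\nu)^4$. Thus
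$$\mathbb Ee^D\le1+\tfrac12\mathbb E[D^2e^{g^2/8}]\le e^{C\theta^2\nu^2}.$$
By Markov's inequality, except with probability $e^{-u^2}$,
$$\theta\langle V_i,\varepsilon\rangle\le2\theta^2\|\varepsilon\|^2+Cm\theta^2\nu^2+u^2 .$$
Take a union bound over $\theta=\pm2^{-k}u/(\nu\sqrt m)$ for $0\le k\le\log_2p$. By item 2, one value of $k$ has $|\theta|\asymp u/\|\varepsilon\|$. For that value the right side is at most $Cu^2$, which proves item 3.

Finally, $\|\varepsilon'-\varepsilon\|\le2\nu u\le\|\varepsilon\|/2$ when $C_6$ is large. Hence
$$|\langle V_i,\varepsilon'\rangle|\le Cu\|\varepsilon\|+4\nu u\sqrt m\le Cu\|\varepsilon'\| .$$
The unit vectors along $V_2$, $V_3$ and $\varepsilon'$ thus have pairwise inner products of magnitude at most $Cu/\sqrt m\le1/4$. Their Gram matrix is therefore at least $I/2$. Their inner products with $\mathbf X_j$ have magnitude at most $Cu$, so $\|P_{\mathcal L}\mathbf X_j\|\le Cu$.

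With (B.5) this proves (B.4). A union bound over $j\in S$ gives Condition 2 and completes Lemma 4.4. ∎

## Appendix C: Supporting Lemmas

**Lemma C.1.** Let $\mathcal R$ be admissible and $\zeta\in\partial\mathcal R(\gamma)$. Then $\zeta_k\gamma_k\ge0$ for all $k$, and $|\gamma_k|<|\gamma_j|$ implies $|\zeta_k|\le|\zeta_j|$.

*Proof.* Every signed permutation $\gamma'$ of $\gamma$ satisfies $\langle\zeta,\gamma'-\gamma\rangle\le0$. Changing one sign gives the first claim. Exchanging the magnitudes at $j$ and $k$, with the signs of $\zeta$, gives $(|\zeta_k|-|\zeta_j|)(|\gamma_j|-|\gamma_k|)\le0$. ∎

**Lemma C.2.** Suppose a random variable has sub-exponential norm at most $C$ and fourth moment at most $C\eta^4$. Then its centered version $\xi$ satisfies $\mathbb Ee^{\theta\xi}\le e^{C'\theta^2\eta^2}$ for $|\theta|\le c$.

*Proof.* Taylor's formula and Cauchy–Schwarz give $\mathbb Ee^{\theta\xi}\le1+\theta^2(\mathbb E\xi^4)^{1/2}(\mathbb Ee^{2|\theta\xi|})^{1/2}$. ∎

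**Lemma C.3 (Known results).**

(a) (Liaw et al., 2017.) Let $\mathbf X$ be an $m\times p$ standard Gaussian matrix, $G\sim N(0,I_p)$, and $\mathcal T\subset\mathbb R^p$ bounded. With probability at least $1-2e^{-u^2}$,
$$\sup_{x\in\mathcal T}\big|\|\mathbf Xx\|-\sqrt m\|x\|\big|\le C\Big(\mathbb E\sup_{x\in\mathcal T}\langle G,x\rangle+u\sup_{x\in\mathcal T}\|x\|\Big).$$

(b) (The VC law of large numbers, Vershynin, 2018, Section 8.3, with the bounded differences inequality.) For $N$ i.i.d. points in $\mathbb R^m$, with probability at least $1-e^{-u}$, the empirical and true probabilities of every half-space differ by at most $C\sqrt{(m+u)/N}$.
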